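\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\CS}{\mathcal{C}}
\newcommand{\Compl}{\mathit{Compl}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\var}{\mathit{var}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\eval}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}
\mainmatter

\title{A Short Proof of the Completeness Entailment Check for RDF Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Completeness Entailment Check}
\institute{}
\maketitle

\begin{abstract}
An RDF graph can be annotated with statements saying which of its parts are
complete. Darari, Razniewski, Prasojo, and Nutt gave a saturation algorithm
that decides whether a graph and such statements guarantee all answers to a
conjunctive query under bag semantics. They derive its correctness from an
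equivalence between sets of partially instantiated queries. In this paper we
prove their theorem in two paragraphs, without that equivalence or a loop
invariant about answer sets: we fix one answer and take a maximal part of it
that the algorithm visits. We make explicit a convention that the theorem
needs, namely that a literal in subject or predicate position is either
discarded by the algorithm or admitted in graphs. We also give a short proof
that the problem is $\Pi^P_2$-complete.
\end{abstract}

\section{Introduction}

RDF data on the Web is read under the open-world assumption, so a query may
miss answers that hold in reality. On some topics, however, a source has all
the facts: it may list the entire crew of a space mission, and every child of
each crew member. If this is recorded in \emph{completeness statements}, a user
who asks for the children of the crew can be assured that no answer is missing.
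Deciding whether such an assurance is justified is the problem of
\emph{completeness entailment}.

Darari et al.~\cite{DNPR13} introduced completeness statements for RDF, with a
check that does not consult the data. Later, Darari, Razniewski, Prasojo, and
Nutt~\cite{DRPN16} took the data into account. Their main theorem says that a
saturation algorithm is sound and complete for conjunctive queries under bag
semantics. To derive it, they define a semantics for sets of partially mapped
patterns and an equivalence between such sets. They argue that a step of the
algorithm, and then the whole loop, preserves this equivalence, and they solve
the entailment problem separately for the resulting patterns. This keeps track
of all answers over all possible extensions of the data, which is more than the
theorem requires.

This paper contributes the following:
\begin{enumerate}
\item We prove the theorem of~\cite{DRPN16} directly from the definitions, for
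  arbitrary graphs, statements, and basic graph patterns. The algorithm is
  theirs, with a necessary convention on literals spelled out.
\item We prove the accompanying $\Pi^P_2$-completeness result with a short
  reduction that uses two statements and a fixed graph of two triples.
\end{enumerate}

Section~\ref{sec:scenario} shows the idea on an example, and
Section~\ref{sec:formal} gives the definitions. The proofs are in
Section~\ref{sec:check}. Section~\ref{sec:related} credits earlier work,
Section~\ref{sec:discussion} compares the arguments and explains the convention
on literals, and Section~\ref{sec:conclusions} concludes.

\section{Motivating Scenario}
\label{sec:scenario}

We borrow the fictional mission of~\cite{DRPN16}. The graph and the query are
\begin{align*}
G &= \{(\nm{a99},\nm{crew},\nm{tony}),\ (\nm{a99},\nm{crew},\nm{ted}),\
       (\nm{tony},\nm{child},\nm{toby})\},\\
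P &= \{(\nm{a99},\nm{crew},{?c}),\ ({?c},\nm{child},{?k})\}.
\end{align*}
Three statements declare $G$ complete for the crew of A99, for the children of
Tony, and for the children of Ted.

Take one answer $\theta$ that holds in reality, and uncover it piece by piece.
The first statement forces $\theta({?c})$ to be a crew member listed in $G$.
Once that value is uncovered, one of the other two statements applies and
forces $\theta({?k})$ to be a child of that person listed in $G$. So $\theta$
is an answer over $G$.

Now drop the statement about Ted. After uncovering ${?c}\mapsto\nm{ted}$ we are
stuck, since no statement constrains ${?k}$. For the same reason we may invent
a child of Ted without violating any statement, and this creates a missing
answer. The general proof looks only at the point where the uncovering stops.

\section{Formal Framework}
\label{sec:formal}

We use the framework of~\cite{DRPN16}.

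\paragraph{RDF and SPARQL.}
Let $I$, $L$, and $V$ be disjoint infinite sets of IRIs, literals, and
variables. Members of $I\cup L$ are \emph{constants}. A \emph{graph} is a
finite subset of $I\times I\times(I\cup L)$. A \emph{basic graph pattern} (BGP)
is defined likewise, except that any position may also hold a variable. A
\emph{mapping} $\mu$ is a partial function from variables to constants, viewed
as a set of pairs, and $\mu P$ is the result of substituting it into $P$. The
\emph{answers} of a BGP $P$ over a graph $H$ form the set
\[
\eval{P}{H}=\{\theta \mid \dom(\theta)=\var(P),\ \theta P\subseteq H\}.
\]
\emph{Freezing} replaces each variable ${?v}$ by its own IRI $\tilde v$, which
occurs nowhere in the input of the problem. It turns a triple pattern $t$ into
a triple $\tilde t$, and a BGP $B$ into a graph $\widetilde B$.

\paragraph{Completeness Statements.}
A \emph{completeness statement} $C$ has the form $\Compl(P_C)$ for a non-empty
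BGP $P_C$. For a set $\CS$ of statements, the \emph{transfer operator} collects
the triples of a graph $H$ that take part in a match of some statement:
\[
T_\CS(H)=\bigcup\,\{\sigma P_C \mid C\in\CS,\ \sigma\in\eval{P_C}{H}\}
\ \subseteq\ H.
\]

\begin{definition}[Completeness Entailment]
Given $\CS$ and a graph $G$, a graph $G'\supseteq G$ is a \emph{valid
extension} if $T_\CS(G')\subseteq G$. For a BGP $P$, we write
$\CS,G\models\Compl(P)$ if $\eval{P}{G'}=\eval{P}{G}$ for every valid
extension $G'$.
\end{definition}

Since $\eval{P}{G}\subseteq\eval{P}{G'}$ always holds, entailment means that
\begin{equation}\label{eq:entail}
\theta P\subseteq G \quad
\text{for every valid extension $G'$ and every $\theta\in\eval{P}{G'}$.}
\end{equation}
Under bag semantics, projection preserves the number of answers. A conjunctive
query is therefore complete exactly when its BGP is, and it suffices to treat
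BGPs.

\section{Checking Completeness Entailment}
\label{sec:check}

We first recall the algorithm, and then prove its correctness and the
complexity result. Fix a BGP $P$, a set $\CS$ of statements, and a graph $G$.

\subsection{Preliminaries}

Let $\mu$ be a mapping of some variables of $P$ such that $\mu P$ is a BGP. Put
\begin{align*}
G_\mu &= G\cup\widetilde{\mu P},\\
K_\mu &= \{t\in\mu P \mid \tilde t\in T_\CS(G_\mu)\},\\
E_\mu &= \{\mu\cup\rho \mid \rho\in\eval{K_\mu}{G}
           \text{ and $(\mu\cup\rho)P$ is a BGP}\}.
\end{align*}
In~\cite{DRPN16}, $K_\mu$ is called the \emph{crucial part} of $\mu P$, and
$E_\mu$ its \emph{equivalent partial grounding}. The condition ``is a BGP'',
tacit there, only excludes literals in subject or predicate position (see
Section~\ref{sec:discussion}).

If $K_\mu$ contains a variable, every member of $E_\mu$ properly extends $\mu$.
If it contains none, $E_\mu$ is $\{\mu\}$ when $K_\mu\subseteq G$ and is empty
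otherwise. Hence
\begin{equation}\label{eq:stop}
E_\mu=\{\mu\} \quad\text{iff}\quad \mu\in E_\mu
\quad\text{iff}\quad K_\mu\subseteq G.
\end{equation}

\subsection{The Algorithm and Its Correctness}

Algorithm~\ref{alg:sat} is the algorithm of~\cite{DRPN16}. The original stores
pairs $(\mu P,\mu)$; we store only $\mu$, which determines the pair.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{A BGP $P$, a set $\CS$ of statements, a graph $G$}
\KwOut{A set $\Omega$ of mappings}
$W\gets\{\emptyset\}$;\quad $\Omega\gets\emptyset$\;
\While{$W\neq\emptyset$}{
  remove some $\mu$ from $W$\;
  \eIf{$E_\mu=\{\mu\}$}{$\Omega\gets\Omega\cup\{\mu\}$\;}
                       {$W\gets W\cup E_\mu$\;}
}
\Return $\Omega$
\caption{$\sat(P,\CS,G)$}
\label{alg:sat}
\end{algorithm}
\medskip

The loop terminates, because each iteration replaces a mapping by finitely many
proper extensions and all domains lie within $\var(P)$. Call a mapping
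\emph{visited} if it is ever in $W$. The values of a visited mapping occur in
$G$, and if $\mu$ is visited, then so is every member of $E_\mu$.

\begin{theorem}[Completeness Entailment Check~\cite{DRPN16}]
\label{thm:main}
For every BGP $P$, set $\CS$ of completeness statements, and graph $G$,
\[
\CS,G\models\Compl(P) \quad\text{iff}\quad
\widetilde{\mu P}\subseteq G \ \text{ for all } \mu\in\sat(P,\CS,G).
\]
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $\mu$ be returned, so that $K_\mu\subseteq G$
by~\eqref{eq:stop}. A triple of $T_\CS(G_\mu)$ lies in $G$ or has the form
$\tilde t$ with $t\in\mu P$. In the second case $t\in K_\mu\subseteq G$, so
$\tilde t=t\in G$ as well. Thus $G_\mu$ is a valid extension. It contains
$\widetilde{\mu P}$, which is an instance of $P$, and so~\eqref{eq:entail}
gives $\widetilde{\mu P}\subseteq G$.

($\Leftarrow$) Let $G'$ be a valid extension and $\theta\in\eval{P}{G'}$.
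Choose a maximal visited mapping $\mu\subseteq\theta$; there is one since
$\emptyset$ is visited. Let $h$ send $\tilde v$ to $\theta({?v})$ for each
${?v}\in\var(P)$ and fix all other constants, in particular those of $P$,
$\CS$, and $G$. Then $h(\tilde t\,)=\theta t$ for all $t\in\mu P$, so
$h(G_\mu)=G\cup\theta P\subseteq G'$. Hence each
$\sigma\in\eval{P_C}{G_\mu}$ gives $h\circ\sigma\in\eval{P_C}{G'}$, and
therefore
\begin{equation}\label{eq:chain}
\theta K_\mu\ \subseteq\ h(T_\CS(G_\mu))\ \subseteq\ T_\CS(G')\ \subseteq\ G.
\end{equation}
So the restriction $\rho$ of $\theta$ to $\var(K_\mu)$ lies in
$\eval{K_\mu}{G}$. As $\mu\cup\rho\subseteq\theta$ and $\theta P$ is a graph,
$(\mu\cup\rho)P$ is a BGP. Thus $\mu\cup\rho$ belongs to $E_\mu$ and is
visited. By maximality it equals $\mu$, so $\mu$ is returned,
by~\eqref{eq:stop}. The hypothesis now yields
$\theta P=h(\widetilde{\mu P})\subseteq h(G)=G$, which
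is~\eqref{eq:entail}.\qed
\end{proof}

\begin{example}
In Section~\ref{sec:scenario}, the algorithm returns only
$\{{?c}\mapsto\nm{tony},{?k}\mapsto\nm{toby}\}$, and the entailment holds.
Without the statement about Ted it also returns $\mu=\{{?c}\mapsto\nm{ted}\}$,
because $K_\mu=\{(\nm{a99},\nm{crew},\nm{ted})\}\subseteq G$. Then
$G_\mu=G\cup\{(\nm{ted},\nm{child},\tilde k)\}$ is a valid extension with a
new answer.
\end{example}

\subsection{Complexity}

We use one external fact~\cite{Sto76,Wra76}: it is $\Pi^P_2$-complete to decide
the truth of a formula $\forall X\,\exists Y\,\varphi$, where $X$ and $Y$ are
disjoint sets of propositional variables and $\varphi$ is a non-empty
conjunction of clauses of three literals over $X\cup Y$.

\begin{corollary}[Complexity of Completeness Entailment~\cite{DRPN16}]
Given a finite set $\CS$ of statements, a graph $G$, and a BGP $P$, it is
$\Pi^P_2$-complete to decide whether $\CS,G\models\Compl(P)$. Hardness holds
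for a fixed graph of two triples and sets of two statements.
\end{corollary}

\begin{proof}
\emph{Membership.}
The entailment fails iff there is a mapping $\mu$ from some variables of $P$ to
constants of $G$ such that $G_\mu$ is a valid extension and
$\widetilde{\mu P}\not\subseteq G$. Indeed, such a $\mu$
violates~\eqref{eq:entail}. Conversely, Theorem~\ref{thm:main} supplies one,
since its proof shows that $G_\mu$ is valid for every returned $\mu$. Guess
$\mu$ and check that $G_\mu$ is a graph different from $G$. Then use an NP
oracle to confirm that there are no $C\in\CS$ and
$\sigma\in\eval{P_C}{G_\mu}$ with $\sigma P_C\not\subseteq G$. This puts
non-entailment in $\Sigma^P_2$.

\emph{Hardness.}
Take a formula $\forall X\,\exists Y\,\varphi$ in which, without loss of
generality, every variable occurs in a clause. Below, $\gamma$ ranges over the
clauses, and $z\in\gamma$ means that the variable $z$ occurs in $\gamma$. Let
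$S_\gamma$ consist of the at most seven assignments to the variables of
$\gamma$ that satisfy it. Use distinct IRIs $a$, $\nm{bit}$, $0$, $1$, $p_x$,
$p_{\gamma,z}$, and regard each such assignment $\alpha$ as a further IRI. In
polynomial time, construct
\begin{align*}
G &= \{(a,\nm{bit},0),\ (a,\nm{bit},1)\},\\
A &= \{(a,p_x,{?x}) \mid x\in X\},\\
P &= A\cup\{(a,\nm{bit},{?x}) \mid x\in X\}
      \cup\{(\alpha,p_{\gamma,z},\alpha(z)) \mid
             z\in\gamma,\ \alpha\in S_\gamma\},\\
F &= A\cup\{({?\gamma},p_{\gamma,z},{?z}) \mid z\in\gamma\},\\
\CS &= \{\Compl(\{(a,\nm{bit},{?v})\}),\ \Compl(F)\}.
\end{align*}
No predicate of $F$ occurs in $G$. So $G'\supseteq G$ is valid iff (i) it has
no new triple of the form $(a,\nm{bit},o)$, and (ii) $\eval{F}{G'}=\emptyset$.
Since $\eval{P}{G}=\emptyset$, the entailment fails iff $P$ has an answer
$\theta$ over some valid $G'$. By~(i), such a $\theta$ is a truth assignment to
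$X$, and shrinking $G'$ to $G\cup\theta P$ preserves~(ii). Conversely,
$G\cup\theta P$ satisfies~(i) for every truth assignment $\theta$. Hence the
entailment fails iff $\eval{F}{G\cup\theta P}=\emptyset$ for some
$\theta\colon X\to\{0,1\}$.

A mapping $\sigma$ on $\var(F)$ is an answer over $G\cup\theta P$ iff it agrees
with $\theta$ on $X$ and sends each ${?\gamma}$ to some $\alpha\in S_\gamma$
with $\sigma({?z})=\alpha(z)$ for all $z\in\gamma$. Such a $\sigma$ exists iff
$\theta$ extends to an assignment satisfying $\varphi$. So the entailment fails
iff the formula is false.\qed
\end{proof}

\section{Related Work}
\label{sec:related}

For relational databases, reasoning about partial completeness goes back to
Motro~\cite{Mot89} and Levy~\cite{Lev96}.
Razniewski~\cite[Sect.~3.5.1]{Raz14} proves that entailment of query
completeness by table completeness statements, relative to a database instance,
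is $\Pi^P_2$-complete. Our membership proof follows the same guess-and-check
pattern.

For RDF, the framework is due to Darari et al.~\cite{DNPR13}. The algorithm,
the theorem, the complexity result, and the choice of $\forall\exists$3SAT for
the reduction are from~\cite{DRPN16}. Extended treatments appear in Darari's
thesis~\cite{Dar17} and in the journal version by Darari, Nutt, Razniewski, and
Rudolph~\cite{DNRR20}. As we recall them, they keep the decomposition
of~\cite{DRPN16} and use the graph together with a frozen saturated pattern as
a counterexample, as we do. We also recall hardness for a fixed graph
from~\cite{DNRR20}, and do not claim it as new.

Our tools are standard. Freezing and homomorphisms come from Chandra and
Merlin~\cite{CM77}. Corman, Nutt, and Savkovi\'c~\cite[Lemma~9]{CNS24} carry
matches of completeness statements along an instantiation, as
in~\eqref{eq:chain}. Letting a model select a branch of a search is familiar
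from the chase with disjunction (see, e.g.,~\cite{DNR08}). Representing a
clause by a variable that ranges over its satisfying assignments is the
hidden-variable encoding of constraint satisfaction.

\section{Discussion}
\label{sec:discussion}

We comment on what has become simpler and on the role of literals.

\paragraph{Comparison of the Arguments.}
We compare with the derivation as laid out in~\cite{DRPN16}; we have not made a
line-by-line comparison with~\cite{Dar17,DNRR20}. That derivation defines the
evaluation of partially mapped BGPs and of sets of them, and their equivalence
under $\CS$ and $G$. It then needs five steps:
\begin{enumerate}
\item[(a)] the crucial part is complete;
\item[(b)] one grounding step preserves equivalence (Lemma~1 there);
\item[(c)] entailment for a saturated BGP amounts to containment in $G$
  (Proposition~1);
\item[(d)] the output of the loop is saturated and equivalent to the input
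  (Proposition~2);
\item[(e)] completeness transfers in both directions between the input and the
  members of the output.
\end{enumerate}
Our proof keeps the computation behind~(a), as line~\eqref{eq:chain}, and the
counterexample behind~(c). It uses neither the additional semantics nor the
equivalence, and it never considers entailment for any pattern other than $P$.
In the forward direction, (b), (d), and (e) need no replacement:
$\widetilde{\mu P}$ is an instance of $P$ however $\mu$ was found, so only the
stopping test matters. In the backward direction, they are replaced by the
choice of one maximal $\mu\subseteq\theta$.

\paragraph{Literals.}
In~\cite{DRPN16}, every instantiated pattern is treated as a BGP, and its
frozen version as a graph. This needs a convention when a substitution moves a
literal into subject or predicate position. One may discard such
instantiations, as we did. Or one may admit literals in all positions of graphs
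and BGPs, in which case the condition in $E_\mu$ is vacuous and our proofs hold
unchanged. On inputs where no such substitution arises, the algorithm is the
same either way.

Keeping these instantiations while excluding such triples from graphs would
make the theorem false. For a literal $\ell$ and distinct IRIs $a,b,p,q$, let
\[
G=\{(a,p,\ell)\},\quad \CS=\{\Compl(\{(a,p,{?v})\})\},\quad
P=\{(a,p,{?x}),\,({?x},q,b)\}.
\]
An answer over a valid extension would have to use $\ell$ as a subject, so
there is none and the entailment holds. Yet $\{{?x}\mapsto\ell\}$ would be
returned, and $(\ell,q,b)\notin G$.

\section{Conclusions and Future Work}
\label{sec:conclusions}

The completeness entailment check is correct for two reasons: every returned
mapping yields a valid extension, and every answer over a valid extension
contains a returned mapping. The first follows from the stopping test, and the
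second from a maximal choice. The argument relies on matches being preserved by
homomorphisms, so it would be natural to try it on other statement languages
with this property, such as statements evaluated under RDFS inference.

\end{document}
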